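# The Smoothed Complexity of Batched Mean-Based Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple *weak mean-based algorithm* is *batched fictitious play* (BFP), which best responds to the past only at geometrically spaced times. In the pricing game for which it was introduced, BFP settles on a cycle of eight batches. We ask how long such cycles can be, and how hard they are to find. For exactly specified payoffs, predicting the long-run welfare of BFP is PSPACE-complete. After the $M$ payoffs of any finite game receive inverse-polynomial noise, however, all cycles together have length $M^{O(\log M)}$ with high probability. They capture every profile of batched mean-based algorithms, they determine the exact welfare extrema of this class, and they can be listed in time $M^{O(\log M)}$. The exponent is optimal up to a constant factor, unconditionally for the length and under the randomized exponential time hypothesis for the running time. The upper bounds also hold for fictitious play with any fixed discount factor.

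## 1 Introduction

Deployed learning algorithms are often retrained only when their data have grown by a constant factor, and they hold their decisions fixed in between. Galgana [16] observed that such learners are not *mean-based algorithms* (MBAs) [9], but do belong to the larger class of *weak mean-based algorithms* (WMBAs). The difference matters. In a pricing game in [16], two firms that update after rounds $1,3,9,\dots$ enter a cycle of eight batches, on which they earn more than any MBAs can sustain. This leaves us with two ways to predict batched learners, each with a drawback:

- The welfare extrema of WMBAs are easy to compute, but they range over a much larger class.
- A given cycle can be certified by computer, but this does not bound the length or number of cycles in another game.

We therefore ask:

*How complicated can the long-run behavior of batched mean-based learners be, and how much of this complexity survives a small perturbation of the payoffs?*

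### 1.1 Contributions

We consider games with any number of players and $M$ payoffs in total. In a *$\phi$-perturbed* game, the payoffs are independent with densities at most $\phi$. Table 1 summarizes our results.

**Cycles.** For every batch ratio and polynomial $\phi$, the cycles of a perturbed game have total length $M^{O(\log M)}$ with high probability, and all batched MBAs end on one of them (Theorem 1).

**Outcomes.** The worst and best long-run welfare of batched MBAs are those of the worst and best cycle (Corollary 1). We can therefore compute them in quasi-polynomial time, with no convergence assumption on fictitious play (FP).

**Lower bounds.** Cycles of length $M^{\Omega(\log M)}$ survive inverse-polynomial noise, and superpolynomial cycles survive even constant noise. The same games give conditional lower bounds on running time (Theorem 2). Without noise, prediction is PSPACE-complete (Theorem 3).

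*Table 1: Worst cases at batch ratio 3. Lower bounds on time assume the randomized exponential time hypothesis.*

| Payoffs | Cycle length | Computing long-run welfare |
|---|---|---|
| Rational, BFP from a given start | finite | PSPACE-complete |
| Perturbed, $\phi\le M$ | $M^{\Theta(\log M)}$ | time $M^{\Theta(\log M)}$ |
| Perturbed, $\phi=100$ | $M^{\Omega(\sqrt{\log M})}$ to $M^{O(\log M)}$ | time in the same range |

## 2 Related Work

**Mean-based learning.** BFP and the welfare extrema come from [16]. There, WMBA extrema are computed in all finite games, MBA extrema when the rationalizable game is a nondegenerate $2\times n$ game, and the behavior of BFP in one example. Unbatched FP can cycle [19]. Biggar and Papadimitriou [5] test whether a given periodic sequence is stable under it, in time polynomial in the length of the sequence, which they note may be unbounded in the size of the game. Replicator dynamics are Turing complete [1].

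**Discounting and piecewise contractions.** When time is counted in batches, BFP is discounted FP [12], or best-response dynamics with a constant step. These dynamics have been solved for rock-paper-scissors [3, 14]. Gaivão and Peixe [14] conjectured that they are asymptotically periodic for every step and almost every payoff matrix. Generic periodicity is known for several families of piecewise contractions [11, 18]. The closest result, by Gaivão and Pires [15], covers piecewise homotheties on generic polyhedral partitions in any dimension.

We borrow from this literature the plan of weighing the number of itineraries against the rate of contraction. Its genericity theorems are qualitative, and we know of no earlier bound on the cycles of a generic game in terms of its size.

**Smoothed analysis.** We use smoothed analysis [20] in the bounded-density model of Beier and Vöcking [4], who also reveal the input digit by digit. Counting independent near-ties is familiar from local search [13] and coordination games [7], where a potential measures progress. Our games have no potential. By way of contrast, Nash equilibria remain PPAD-hard to compute under constant noise [6]. Our reduction splits a formula into blocks of variables, as do quasi-polynomial lower bounds for approximate equilibria [8]. The finite-state argument in Theorem 3 is known for discounted-sum automata with integer factors [2, 10].

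## 3 Model

**Game.** Each player $n\in[N]$ has a finite set $\mathcal A_n$ of at least two actions and a payoff $u_n:\mathcal A\to[0,1]$, where $\mathcal A\doteq\prod_n\mathcal A_n$. Thus $M\doteq N|\mathcal A|$. We identify profiles with point masses. For $x\in\Delta(\mathcal A)$ and $c\in\mathcal A_n$, let $u_n(c,x)$ be the payoff of $c$ against the opponents' marginal of $x$. The *gap* and the *welfare* are
$$\delta_n(c,x)\doteq\max_{c'\in\mathcal A_n}u_n(c',x)-u_n(c,x),\qquad \mathrm{Wel}(x)\doteq\frac{\sum_nu_n(x)}{\max_{a\in\mathcal A}\sum_nu_n(a)}.$$
After each round, players observe the payoff that each of their actions would have earned. With $\bar p_T$ the empirical distribution of the first $T$ rounds, *long-run welfare* is $\liminf_T\mathrm{Wel}(\bar p_T)$.

**Batches.** Fix integers $0=T_{-1}<T_0<T_1<\cdots$ with $T_k/T_{k-1}\to\beta>1$. We call $\beta$ the *ratio* and write $\lambda\doteq1/\beta$. Batch $k$ consists of the rounds in $(T_{k-1},T_k]$.

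**Definition 1** (Batched MBA). An algorithm for player $n$ is a *batched MBA* if it holds one pure action $a_{n,k}$ throughout each batch $k$ and, for some $\gamma_k\to0$, satisfies $\delta_n(a_{n,k+1},\bar p_{T_k})\le\gamma_k$ on every history.

These algorithms are WMBAs, since an action whose gap stays bounded away from zero is eventually abandoned. BFP is the case $\gamma_k=0$, with ties broken in a fixed order. As in [16], the *worst and best extrema* are the infimum and supremum of long-run welfare over all profiles of algorithms in the class.

**Runs and cycles.** An *$\eta$-run* is a sequence $(a_k,x_k)_{k\ge k_0}$ in $\mathcal A\times\Delta(\mathcal A)$ such that, for all $n$ and $k>k_0$,
$$\delta_n(a_{n,k},x_{k-1})\le\eta,\qquad x_k=\lambda_kx_{k-1}+(1-\lambda_k)a_k,\qquad|\lambda_k-\lambda|\le\eta.\tag{1}$$
For every $\eta>0$, batched MBAs eventually produce an $\eta$-run, with $x_k=\bar p_{T_k}$ and $\lambda_k=T_{k-1}/T_k$. BFP with $T_k=3^k$ produces a $0$-run from the start.

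**Definition 2** (Cycle). A *cycle* is a periodic sequence $(a_k)_{k\in\mathbb Z}$ of profiles, taken up to shifts, in which each $a_{n,k+1}$ is a best response to
$$x_k^*\doteq(1-\lambda)\sum_{j\ge0}\lambda^ja_{k-j}.\tag{2}$$
Its *length* is its least period, and its *value* is $\min_k\mathrm{Wel}(x^*_k)$. Its *margin* is the least $\delta_n(c,x_k^*)$ over all $n$, $k$, and $c\ne a_{n,k+1}$.

**Perturbations.** A random game is *$\phi$-perturbed* if its payoffs are independent, each with a density on $[0,1]$ bounded by $\phi$. For instance, an adversary may choose the payoffs, after which each receives uniform noise of width $1/\phi$.

## 4 Guarantees

We first bound the cycles of a perturbed game (Section 4.1) and derive its extrema (Section 4.2). We then show that the bound is tight (Section 4.3) and treat games without noise (Section 4.4).

### 4.1 Cycles

For a failure probability $\theta\in(0,\frac12]$, let
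$$\Lambda\doteq\log(M\phi/\theta),\qquad h\doteq\log(M\Lambda).$$

**Theorem 1.** *For every $\beta>1$, there is a constant $C$ such that, with $R\doteq e^{Ch\Lambda}$, every $\phi$-perturbed game has the following properties with probability at least $1-\theta$.*

1. *Its cycles have total length at most $R$, and each has margin at least $1/R$.*
2. *Every $(1/R)$-run follows a cycle after at most $R$ steps.*
3. *If $\beta$ is rational, an algorithm with access to $\phi$, $\theta$, and the binary digits of the payoffs lists all cycles in time $R$.*

Whenever $\phi/\theta\le2^M$, the bound reads $R=(M\phi/\theta)^{O(\log M)}$.

We prove Theorem 1 by counting the finite sequences of profiles that a run can contain. Such a sequence has several continuations only when some actions are nearly tied, and we bound the near-ties in three steps.

First, near-ties that are close in time form a forest. A closed chain of them would cancel the distant past and leave an unlikely relation among a few payoffs (Lemma 1). Second, the edges of a forest are independent coincidences, so the forest is small (Lemma 2). Third, we reveal more digits of the payoffs each time we double the length of the sequences. This confines the union bound to sequences that the known digits have not excluded, and at length $O(h\Lambda)$ no near-tie remains (Lemma 3).

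**Other learners.** Theorem 1(2) needs only (1). It therefore covers batched MBAs that explore on $o(T)$ rounds or use consistent payoff estimates, since these changes move gaps by $o(1)$. It also covers FP with discount factor $\lambda$, where one step is a single round. Finally, the proof applies unchanged to one population playing a payoff matrix (Section A.1). Letting $\theta\to0$ then gives the statement conjectured in [14].

### 4.2 Welfare Extrema

Every cycle with a positive margin can be entered and sustained, which leads to an exact description of the extrema.

**Corollary 1.** *In a $\phi$-perturbed game, almost surely, every profile of batched MBAs eventually follows one of finitely many cycles. The worst and best extrema are the least and greatest values of a cycle, and both are attained.*

For rational $\beta$, we thus obtain both extrema with $R^{O(1)}$ arithmetic operations, with probability at least $1-\theta$. The same holds for any objective that is linear in the empirical distribution.

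### 4.3 Lower Bounds

We now return to the schedule $T_k=3^k$ of [16]. We say that an algorithm *predicts* a quantity on a family of perturbed games if, on each of them, it returns that quantity to within $0.2$ with probability at least $3/4$. The randomized exponential time hypothesis (ETH) [17] states that no bounded-error algorithm decides 3SAT on $\nu$ variables in time $2^{o(\nu)}$.

**Theorem 2.** *Let $T_k=3^k$. Consider two-player $\phi$-perturbed games in either of two regimes:*

*(a) $\phi\le M$, with $E(M)\doteq\log M$;*

*(b) $\phi=100$, with $E(M)\doteq\sqrt{\log M}$.*

*There are such games, with $M\to\infty$, in which BFP from a given first profile enters a cycle of length $M^{\Omega(E(M))}$ with probability tending to one. Under randomized ETH, neither extremum can be predicted in time $M^{o(E(M))}$, and neither can the long-run welfare of BFP from a given first profile.*

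The idea behind (a) is that noise of size $1/M$ leaves $\Omega(\log M)$ past batches legible, and each batch can record $\Omega(\log M)$ bits. The history then holds a counter with $\Omega(\log^2M)$ bits, which we use to enumerate the assignments of a formula. For (b), we give each action many copies. The best copy of every action receives almost the largest possible noise, so most of the noise cancels (Section B.2).

### 4.4 Exact Payoffs

Without noise, polynomially many past batches remain legible.

**Theorem 3.** *For integer $\beta\ge2$ and $T_k=\beta^k$, BFP is eventually periodic in every game with rational payoffs. Given the game, the first profile, and the tie-breaking orders, deciding whether its long-run welfare is at least a given rational number is in PSPACE. For $\beta=3$, it is PSPACE-hard to distinguish long-run welfare at least $0.98$ from at most $0.03$, even in symmetric two-player games.*

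## 5 Examples

**Shapley's game.** Each of two players chooses from $\mathbb Z_3$, earning $1$ if its action is the other's plus one and $0$ otherwise. This game lies outside the MBA computation of [16]. At ratio $3$, the latest batch has weight $2/3$, so batched MBAs eventually follow $(a_1,a_2)\mapsto(a_2+1,a_1+1)$. There are two cycles: one of length three and value $0$, and one of length six and value $1$.

**Register games.** In Shapley's game, only the latest batch matters. Our lower bounds use a game that also rewards players for reading an older batch.

Fix an odd $m\ge3$, a finite alphabet $\Gamma$, a default symbol $\bot\in\Gamma$, and rules $f_j:\Gamma^2\to\Gamma$ for $j\in\mathbb Z_m$. An action is a tuple $a=(j,j',g,g')\in\mathbb Z_m^2\times\Gamma^2$ with $j'\neq j$. Its *position* and *symbol* are
$$\mathrm{pos}(a)\doteq j+1,\qquad\mathrm{sym}(a)\doteq\begin{cases}f_{j+1}(g,g')&\text{if }j'=j-1,\\\bot&\text{otherwise.}\end{cases}$$
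Against an action with position $p$ and symbol $s$, it scores
$$v\doteq9\cdot\mathbf 1\{p=j\}+\mathbf 1\{p=j'\}+\mathbf 1\{p=j,\,s=g\}+\mathbf 1\{p=j+1,\,s=g'\}\in[0,10].$$
The first two terms keep and check a clock. The last two read the opponent's symbols from $1$ and $m$ batches ago. Given a set $\Gamma^+\subseteq\Gamma$ of *good* symbols, the payoff in the symmetric *register game* is
$$v/1000+0.98\cdot\mathbf 1\{s\in\Gamma^+\}.\tag{3}$$
The second term changes welfare but not gaps.

## 6 Discussion

We found that a small amount of noise leaves batched learners with only $\Theta(\log^2M)$ bits of long-run state. This is too much for polynomial-time prediction under randomized ETH, but little enough that we can list all their outcomes in quasi-polynomial time.

Our results have three limits. They count batches, and $k$ batches last exponentially many rounds, so the transient bound is most informative for discounted FP. They require a pure action in each batch, since players allowed to mix could hold a mixed equilibrium forever. They also require independent noise on each payoff, which perturbing only the valuations in an auction would not provide.

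Two questions remain open. We do not know the correct exponent under constant noise. Our constant $C$ also grows as $\beta\to1$, so we obtain no bound for the extrema of unbatched MBAs.

## AI Use Statement

This paper was written by Claude, an AI model made by Anthropic. No result relies on a computer experiment.

## References

[1] G. P. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.

[2] S. Bansal, S. Chaudhuri, and M. Y. Vardi. Comparator automata in quantitative verification. In *FoSSaCS*, 2018.

[3] P. Bednarik and J. Hofbauer. Discretized best-response dynamics for the Rock-Paper-Scissors game. *Journal of Dynamics and Games*, 2017.

[4] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.

[5] O. Biggar and C. Papadimitriou. Computing stable limit cycles of learning in games. arXiv:2602.11315, 2026.

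[6] S. Boodaghians, J. Brakensiek, S. B. Hopkins, and A. Rubinstein. Smoothed complexity of 2-player Nash equilibria. arXiv:2007.10857, 2020.

[7] S. Boodaghians, R. Kulkarni, and R. Mehta. Smoothed efficient algorithms and reductions for network coordination games. arXiv:1809.02280, 2018.

[8] M. Braverman, Y. K. Ko, and O. Weinstein. Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the exponential time hypothesis. In *SODA*, 2015.

[9] M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg. Selling to a no-regret buyer. In *EC*, 2018.

[10] U. Boker and T. A. Henzinger. Exact and approximate determinization of discounted-sum automata. *Logical Methods in Computer Science*, 2014.

[11] H. Bruin and J. H. B. Deane. Piecewise contractions are asymptotically periodic. *Proceedings of the AMS*, 2009.

[12] Y.-W. Cheung and D. Friedman. Individual learning in normal form games: Some laboratory results. *Games and Economic Behavior*, 1997.

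[13] M. Etscheid and H. Röglin. Smoothed analysis of local search for the maximum-cut problem. *ACM Transactions on Algorithms*, 2017.

[14] J. P. Gaivão and T. Peixe. Periodic attractor in the discrete time best-response dynamics of the Rock-Paper-Scissors game. arXiv:1912.06831, 2019.

[15] J. P. Gaivão and B. Pires. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444, 2024.

[16] R. Galgana. Weak mean-based algorithms. Preprint, October 2026.

[17] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 2001.

[18] A. Nogueira, B. Pires, and R. A. Rosales. Asymptotically periodic piecewise contractions of the interval. arXiv:1310.5784, 2013.

[19] L. S. Shapley. Some topics in two-person games. In *Advances in Game Theory*, 1964.

[20] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

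# Appendix

Section A proves the upper bounds for perturbed games. Section B analyzes the register games and treats exact payoffs.

## A Upper Bounds

**Notation.** Let $b\doteq\log\beta$ and $\kappa\doteq1/(1-\lambda)$. Constants in $O(\cdot)$ depend only on $\beta$. By decreasing $\theta$ by a constant factor and enlarging $C$, we may assume that $\Lambda$, and hence $h$, exceeds any given constant depending on $\beta$. Note that $h\le2\Lambda$.

A *scale* is an integer $m=2^jm_0\le\Lambda^3$, where $j\ge0$ and $m_0\doteq\lceil80\Lambda/b\rceil$. Every scale satisfies
$$\lambda^{m/4}\le e^{-20\Lambda},\qquad Mm\le e^{3h},\qquad16\kappa mM^2\phi\le e^{3\Lambda}.\tag{4}$$

### A.1 Words and Ties

We regard actions of different players as distinct. The *row* of $c\in\mathcal A_n$ consists of the payoffs $r_c(a)\doteq u_n(c,a_{-n})$. Our argument uses only that different rows are independent, and that there are at most $M$ actions and at most $M$ profiles. It therefore also applies to one population, where profiles are single actions and $r_c(a)$ is a matrix entry.

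A *word* is a finite sequence $(a_1,a_2,\dots)$ of profiles, which we call its letters. The *score* of $c$ at time $k$ is
$$S_k(c)\doteq\sum_{j=1}^k\lambda^{k-j}r_c(a_j).$$
This is a linear form in the row of $c$, with one coefficient at least $1$. We call $c\in\mathcal A_n$ an *$\varepsilon$-leader* at time $k$ if $S_k(c)\ge\max_{c'\in\mathcal A_n}S_k(c')-\varepsilon$. A word of length $2m$ is *$\varepsilon$-greedy* if, for $m\le k<2m$, every coordinate of $a_{k+1}$ is an $\varepsilon$-leader at time $k$.

At scale $m$, let $\ell\doteq\lfloor bm/(40h)\rfloor$, so that $1\le\ell\le m$. We cut the times $m,\dots,2m-1$ into $\lceil m/\ell\rceil=O(h)$ intervals of at most $\ell$ times each.

For a word of length $2m$ and one such interval $I$, the *$\varepsilon$-tie graph* is the bipartite graph that joins each $(n,k)\in[N]\times I$ to the $\varepsilon$-leaders of player $n$ at time $k$. Its *excess* is $\sum_{n,k}(\deg(n,k)-1)$.

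**Counting completions.** Fix the first half of a word. If the excesses of every $\varepsilon$-greedy completion sum to at most $X$ over all intervals, then there are at most $2^X$ such completions. Indeed, choose each successive letter uniformly among those allowed. Since $d\le2^{d-1}$ for integers $d\ge1$, every completion is chosen with probability at least $2^{-X}$.

### A.2 Near-Ties Are Rare

**Lemma 1.** *Let $m$ be a scale and $\varepsilon=6\kappa\lambda^{m/2}$. With probability at least $1-e^{-2\Lambda}$, every $\varepsilon$-tie graph of every word of length $2m$ is a forest.*

*Proof.* A circuit in a tie graph involves only one player. It consists of distinct actions $c_1,\dots,c_p$ and distinct times $k_1,\dots,k_p\in I$, with $2\le p\le\ell$, such that $c_i$ and $c_{i+1}$ are $\varepsilon$-leaders at time $k_i$. Indices are taken modulo $p$. With $t\doteq\max I$, the form
$$\Phi\doteq\sum_i\lambda^{t-k_i}\big(S_{k_i}(c_i)-S_{k_i}(c_{i+1})\big)$$
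then satisfies $|\Phi|\le\ell\varepsilon$. Collecting the terms of each action gives
$$\Phi=\sum_i\pm\sum_{\min(k_{i-1},k_i)<j\le\max(k_{i-1},k_i)}\lambda^{t-j}r_{c_i}(a_j).$$
All letters outside $I$ have canceled. The form is thus determined by the interval, its letters, and the circuit, which leaves at most
$$m\cdot M^\ell\cdot\ell(M\ell)^\ell\le(Mm)^{3\ell}\le e^{9h\ell}$$
possibilities.

The inner sums are nonempty and involve different rows, so some payoff has a coefficient of absolute value at least $\lambda^\ell$. Conditioning on the other payoffs, we obtain, for each possible form,
$$\Pr(|\Phi|\le\ell\varepsilon)\le2\ell\varepsilon\phi\beta^\ell\le e^{h\ell+3\Lambda}\lambda^{m/2},$$
where we used (4) and $\ell\beta^\ell\le e^{h\ell}$. Since $10h\ell\le bm/4$, the union bound is at most $e^{3\Lambda}\lambda^{m/4}\le e^{-2\Lambda}$. ∎

**Lemma 2.** *Let $m$ be a scale and $Q$ a fixed nonempty set of words of length $2m$. Suppose the payoffs are independent with densities at most $\psi$, where $2M^2m\varepsilon\psi\le\lambda^{m/4}$. With probability at least $1-e^{-2\Lambda}$, every $\varepsilon$-tie graph of a word in $Q$ that is a forest has excess less than*
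$$X\doteq\frac{4(\log|Q|+2\Lambda)}{bm}.$$

*Proof.* Suppose such a forest has excess at least $r\doteq\lceil X\rceil$. Contract one edge at each vertex $(n,k)$ and keep $r$ of the remaining edges. We obtain a forest on the actions in which each edge $\{c,c'\}$ carries a time $k$ with $|S_k(c)-S_k(c')|\le\varepsilon$.

There are at most $|Q|(M^2m)^r$ choices of a word and such a labeled forest. Fix one, root its trees, and expose the rows with parents before children. Each edge requires a score of the child to lie in an interval of length $2\varepsilon$ determined by the parent. That score is independent of the earlier rows and has density at most $\psi$. All $r$ conditions therefore hold with probability at most $(2\varepsilon\psi)^r$. The union bound is at most $|Q|\lambda^{mr/4}\le e^{-2\Lambda}$. ∎

### A.3 Revealing the Payoffs

Let $\rho_m$ be the largest power of two that is at most $\lambda^{m/2}$, and let $u^{(m)}$ round every payoff down to a multiple of $\rho_m$. Then $u^{(2m)}$ determines $u^{(m)}$. Replacing $u$ by $u^{(m)}$ changes each difference of scores by at most $\kappa\lambda^{m/2}$. For a word of length $2m$, each of the following conditions therefore implies the next:

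- **(G1)** it is $2\kappa\lambda^m$-greedy under $u$;
- **(G2)** it is $3\kappa\lambda^m$-greedy under $u^{(2m)}$;
- **(G3)** it is $4\kappa\lambda^m$-greedy under $u$;
- **(G4)** it is $5\kappa\lambda^{m/2}$-greedy under $u^{(m)}$;
- **(G5)** it is $6\kappa\lambda^{m/2}$-greedy under $u$.

Let $P_{m_0}$ contain all words of length $m_0$. Among the words of length $2m$ whose first half lies in $P_m$, let $P_{2m}$ contain those satisfying (G2), and let $Q_m$ contain those satisfying (G4). By induction, both $P_m$ and $Q_m$ are nonempty and determined by $u^{(m)}$. Below, tie graphs always refer to the true payoffs $u$.

**Lemma 3.** *There is a scale $m_*=O(h\Lambda)$ for which the following holds with probability at least $1-\theta$. Every scale $m$ has $\log|P_m|=O(h\Lambda)$, and in every word of $P_{m_*}$, each player has exactly one $4\kappa\lambda^{m_*}$-leader at time $m_*$.*

*Proof.* Fix a scale $m$. We apply Lemma 2 twice.

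*Coarse ties.* Take $\varepsilon=6\kappa\lambda^{m/2}$, $\psi=\phi$, and $Q=\mathcal A^{2m}$. The hypothesis of Lemma 2 follows from (4), and $\log|Q|\le2mh$. Outside the failure events of Lemmas 1 and 2, all these tie graphs are forests with excess $O(h)$. There are $O(h)$ intervals, and every word in $Q_m$ satisfies (G5). Counting completions gives
$$\log|Q_m|\le\log|P_m|+O(h^2).\tag{5}$$

*Fine ties.* Call a rounding interval *light* for a payoff if it has probability less than $e^{-3\Lambda}\rho_m$. There are $1/\rho_m$ intervals, so the probability that some payoff falls in a light interval is at most $Me^{-3\Lambda}\le e^{-2\Lambda}$.

Condition on any value of $u^{(m)}$ with no light interval, and on nothing else. Then $Q_m$ is fixed, and the payoffs are independent with densities at most
$$\psi\doteq2\phi e^{3\Lambda}\lambda^{-m/2}.$$
For $\varepsilon=4\kappa\lambda^m$, (4) gives $2M^2m\varepsilon\psi\le e^{6\Lambda}\lambda^{m/2}\le\lambda^{m/4}$. Hence Lemma 2 applies to $Q_m$.

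*Combining the scales.* Each scale contributes four failure events, so their total probability is at most $4\Lambda^3e^{-2\Lambda}\le e^{-\Lambda}\le\theta$. Suppose none occurs, and set $L_m\doteq\log|P_m|+h\Lambda$.

The fine tie graphs are subgraphs of the coarse ones, so they are forests. By (5) and $h\le2\Lambda$, each fine tie graph of a word in $Q_m$ has excess less than
$$\frac{4(\log|Q_m|+2\Lambda)}{bm}=O(L_m/m).\tag{6}$$
The completions of words in $P_m$ that satisfy (G3) all lie in $Q_m$, and they include $P_{2m}$. Counting them yields
$$L_{2m}\le\big(1+O(h/m)\big)L_m.$$
The sum of $h/m$ over all scales is at most $2h/m_0=O(1)$, and $L_{m_0}\le m_0h+h\Lambda=O(h\Lambda)$. Thus $L_m=O(h\Lambda)$ at every scale.

The bound (6) is now at most $C'h\Lambda/m$, for a constant $C'$ depending only on $\beta$. Let $m_*$ be the first scale with $m_*\ge C'h\Lambda$. It exists because $h\Lambda\le2\Lambda^2$ and $\Lambda$ is large. At this scale, every fine tie graph of a word in $Q_{m_*}$ has excess zero. Every word in $P_{m_*}$ extends by exact leaders to a word in $Q_{m_*}$, which proves the last claim. ∎

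### A.4 Proof of Theorem 1

**Theorem 1** (restated). *With probability at least $1-\theta$, the cycles have total length at most $R$ and margins at least $1/R$, they absorb every $(1/R)$-run within $R$ steps, and for rational $\beta$ they can be listed in time $R$.*

*Proof.* Assume the conclusion of Lemma 3, and set $\eta\doteq\lambda^{m_*}/(3\kappa)$.

*Runs stay in the sets $P_m$.* Consider an $\eta$-run and an action $c\in\mathcal A_n$, and let $y_k\doteq\kappa u_n(c,x_k)\in[0,\kappa]$. By (1),
$$|y_k-\lambda y_{k-1}-r_c(a_k)|\le\kappa\eta.$$
For $s\ge k_0$, the scores of the word $(a_{s+1},a_{s+2},\dots)$ therefore satisfy
$$|y_{s+k}-S_k(c)-\lambda^ky_s|\le\kappa^2\eta.$$
Each coordinate of $a_{s+k+1}$ has gap at most $\eta$, so it is a $(\kappa\lambda^k+3\kappa^2\eta)$-leader at time $k$. For every scale $m\le m_*$, any $2m$ consecutive letters after $k_0$ thus satisfy (G1). By induction on the scale, any $m$ consecutive letters lie in $P_m$.

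*The successor map.* For a word in $P_{m_*}$, append its unique profile of leaders at time $m_*$ and delete its first letter. When the result lies in $P_{m_*}$, call it the successor of the word. By (G1) and Lemma 3, consecutive windows of length $m_*$ in an $\eta$-run follow this partial map. The run therefore reaches a periodic orbit of the map within $m_*+|P_{m_*}|$ steps.

Each periodic orbit spells out a periodic sequence of profiles. Along it, each chosen action leads all others by more than $4\kappa\lambda^{m_*}$ in the scores of the preceding $m_*$ letters. Earlier letters change a difference of scores by at most $\kappa\lambda^{m_*}$. Dividing by $\kappa$, we see that the sequence is a cycle with margin at least $3\lambda^{m_*}$.

Conversely, every cycle is a $0$-run, so it arises from a periodic orbit of the same length. The cycles thus have total length at most $|P_{m_*}|$.

*Computation.* We construct each $P_{2m}$ from $P_m$ and $u^{(2m)}$ by depth-first search. The search has no dead ends, because a leader always exists. We then compute the successor map from $u^{(2m_*)}$, whose error is too small to change a leader, and list its periodic orbits. For rational $\beta$, all comparisons are exact, and the time is polynomial in $M$, $m_*$, and $\max_m|P_m|$.

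This time, the transient, the total length, and $1/\eta$ are all $e^{O(h\Lambda)}$, so a sufficiently large $C$ proves the theorem. ∎

### A.5 Proof of Corollary 1

**Corollary 1** (restated). *Almost surely, batched MBAs end on one of finitely many cycles, and their extrema are the extreme values of these cycles.*

*Proof.* Letting $\theta\to0$, we find that Theorem 1(1) and (2) hold almost surely for some finite $R$. Every profile of batched MBAs then eventually follows a cycle. Once it does, (1) and (2) give
$$\|x_k-x_k^*\|_1\le\lambda\|x_{k-1}-x_{k-1}^*\|_1+2|\lambda_k-\lambda|,$$
so $x_k-x_k^*\to0$. During batch $k$, the empirical distribution lies on the segment from $x_{k-1}$ to $x_k$. Long-run welfare therefore equals the value of the cycle.

Conversely, suppose that a given cycle is played from the start. Since $x_k-x_k^*\to0$ and the margin is positive, its actions are the unique best responses after some batch $k_1$. The algorithms that play the cycle through batch $k_1$ and then switch to BFP are batched MBAs, and together they follow the cycle forever. ∎

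## B Lower Bounds and Exact Payoffs

### B.1 Register Games

Let $\beta=3$. We consider two-sided sequences of profiles, weighted as in (2), and one-sided sequences $(a_k)_{k\ge0}$, weighted by $T_k=3^k$. We call a sequence *accurate* if each $a_{n,k+1}$ has gap less than $\mu\doteq3^{-m}/1000$ in the game (3) against the weighted history through batch $k$. Its two *threads* are the sequences of symbols obtained by reading one player in even batches and the other in odd batches.

**Lemma 4.** *In an accurate sequence, the players' positions either always agree or never agree.*

1. *If they agree and equal $0$ in batch $0$, then each thread satisfies*
$$z_k=f_{k\bmod m}(z_{k-1},z_{k-m}),\tag{7}$$
*for all $k$ in the two-sided case and for $k\ge m$ in the one-sided case.*
2. *If they disagree and the sequence is two-sided, then every symbol is $\bot$.*

*Proof.* Each batch weighs at least twice as much as all earlier batches together, and the batch $i$ steps before the latest has weight at least $2\cdot3^{-i-1}$. Hence, among disjoint sets of batches, the heaviest is the one containing their most recent member. If that member is $i$ steps before the latest batch, this set leads by at least $3^{-i-1}$.

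Let $p$ be the opponent's latest position. Actions with $j=p$ have average score $v$ at least $6$, while all others have at most $3+2$. Thus $j=p$, that is, each player's next position is the opponent's latest position plus one. The difference between the two positions changes sign in every batch, which proves the first claim. Given $j=p$, the score is a sum of separate terms in $j'$, $g$, and $g'$.

If the positions agree, the opponent visited $p-1$ one step before the latest batch, and last visited $p+1$ exactly $m-1$ steps before it. The optimal choices are therefore $j'=p-1$, the opponent's latest symbol for $g$, and its symbol $m-1$ steps earlier for $g'$. Each leads by at least $3^{-m}$, so accuracy forces all three. Since $1$ and $m$ are odd, both symbols belong to the thread being extended, and we obtain (7).

If the positions disagree, the opponent's position one step before the latest is not $p-1$. Its position two steps before is $p-2\notin\{p,p-1\}$. Its most recent position other than $p$ is therefore not $p-1$, and that position leads by at least $3^{-3}\ge3^{-m}$. Accuracy forces $j'\ne j-1$, so the symbol is $\bot$. ∎

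**Welfare.** Suppose some action has a good symbol, and add noise in $[0,0.01]$ to each payoff in (3). The maximum total payoff lies in $[1.96,2]$. If $\tau$ is the weight that $x$ gives to good symbols, averaged over the two players, then
$$0.98\,\tau\le\mathrm{Wel}(x)\le\tau+0.021.\tag{8}$$

### B.2 Proof of Theorem 2

**Theorem 2** (restated). *In regimes (a) and (b), BFP can enter cycles of length $M^{\Omega(E(M))}$. Under randomized ETH, its long-run welfare and the two extrema cannot be predicted in time $M^{o(E(M))}$.*

*Proof.* Take a 3CNF formula with $mB$ variables and $q\le(2mB)^3$ clauses, indexed by $\mathbb Z_q$. We write an assignment as $m$ digits in base $2^B$, least significant first.

*The rules.* A symbol consists of a digit and a *control* $(i,\text{mode},e)$, where $i\in\mathbb Z_q$, the mode is test or add, and $e\in\{0,1\}$. Symbols in test mode are good. The rule $f_j(g,g')$ takes its control from $g$ and its digit from $g'$. If $j=0$, it first resets the control:
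$$(i,\text{test},1)\mapsto(i+1,\text{test},0),\qquad(i,\text{test},0)\mapsto(i,\text{add},1),\qquad(i,\text{add},e)\mapsto(i,\text{test},0).$$
In test mode, it then keeps the digit, and it sets $e$ to $1$ if this digit, read as block $j$ of the assignment, satisfies clause $i$. In add mode, it adds $e$ to the digit modulo $2^B$ and stores the carry in $e$.

In a solution of (7), each sweep through positions $0,\dots,m-1$ either tests one clause or increments the assignment modulo $2^{mB}$. A passed test leads to a test of the next clause, and a failed test leads to one increment. If the formula is satisfiable, every solution eventually stays in test mode. Otherwise, every solution increments infinitely often and visits all $2^{mB}$ assignments.

*Noise in regime (a).* Take $B=m$ and add independent uniform noise on $[0,\mu/2]$ to each payoff. Then $\phi=2000\cdot3^m\le M=2^{\Theta(m)}$. Every best response in the perturbed game has gap less than $\mu$ in (3), so BFP and all cycles are accurate.

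*Noise in regime (b).* Take $B=m^2$ and $r\doteq m+3$, and replace each action by $9^{r^2}$ copies, so that $M=2^{\Theta(m^2)}$. Add $\xi/100$ to each payoff, with the $\xi$ independent and uniform on $[0,1]$.

Fix a player, an original action, and a list of $r$ copies available to the opponent. Each copy of the action has $\xi\ge1-3^{-r}$ against the whole list with probability at least $3^{-r^2}$, independently of the other copies. Such a copy thus exists in all cases, except with probability at most
$$M^{r+1}\exp(-3^{r^2})=o(1).$$
The latest $r$ batches, or all batches if there are fewer, have weight at least $1-3^{-r}$. Against every history, each original action therefore has a copy whose average noise is within $2\cdot3^{-r}/100<\mu$ of the maximum $1/100$. Identifying copies with their originals, we again find that BFP and all cycles are accurate.

In both regimes, $mB=\Theta(E(M)\log M)$.

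*Long cycles.* Start both players at position $0$. By Corollary 1, BFP almost surely enters a cycle, and by Lemma 4 the positions agree on it. If the formula is unsatisfiable, a thread needs at least $m2^{mB}$ batches to repeat its positions and symbols. It repeats after twice the length of the cycle, so that length is at least $2^{mB}=M^{\Omega(E(M))}$.

*Hardness.* Consider this run of BFP, or any cycle on which the positions agree. If the formula is satisfiable, all symbols are eventually good, so long-run welfare is at least $0.98$ by (8). Otherwise, whenever one thread completes an add sweep, at most one of the two symbols has been good in each of the last $m$ batches. Then $\tau\le(1+3^{-m})/2$, so long-run welfare is at most $0.54$.

All other cycles show only $\bot$. For the best extremum, we choose $\bot$ in add mode, so that these cycles have value at most $0.021$. For the worst extremum, we choose it in test mode, so that they have value at least $0.98$. By Corollary 1, each of the three quantities is then at least $0.98$ for satisfiable formulas and at most $0.54$ for unsatisfiable ones.

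A prediction within $0.2$ distinguishes these cases. Given a formula on $\nu$ variables, we pad it to $mB=\Theta(\nu)$ variables, build the game in time $M^{O(1)}=2^{o(\nu)}$, and sample the digits of the payoffs as they are read. Prediction in time $M^{o(E(M))}=2^{o(\nu)}$ would thus contradict randomized ETH. ∎

### B.3 Proof of Theorem 3

**Theorem 3** (restated). *For rational games and $T_k=\beta^k$ with integer $\beta$, BFP is eventually periodic and its long-run welfare can be compared with a threshold in polynomial space. For $\beta=3$, distinguishing $0.98$ from $0.03$ is PSPACE-hard.*

*Proof. Membership.* For an integer-valued function $w$ on $\mathcal A$, its average $y_k$ under $x_k$ satisfies $y_k=(y_{k-1}+(\beta-1)w(a_k))/\beta$. Since $\beta$ is an integer,
$$\lfloor y_k\rfloor=\left\lfloor\frac{\lfloor y_{k-1}\rfloor+(\beta-1)w(a_k)}{\beta}\right\rfloor,\tag{9}$$
and the same holds for ceilings. Together, the floor and ceiling determine the sign of $y_k$.

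Clear denominators and apply this to $w=r_c-r_{c'}$ for all pairs of actions of the same player. The floors and ceilings form a state of polynomial bit length, which determines the next profile and the next state. BFP is therefore eventually periodic. We can find its period $P$, and any profile on the cycle, in polynomial space.

Now let $w$ be welfare minus the threshold, scaled to integers. Long-run welfare meets the threshold exactly when
$$\sum_{j=0}^{P-1}\beta^{-j}w(a_{k-j})\ge0$$
at every phase $k$ of the cycle. We test each inequality in polynomial space by running (9) from zero for $P$ steps.

*Hardness.* It is PSPACE-hard to decide whether a given deterministic Turing machine accepts a given input within $m$ tape cells, with $m$ in unary. We may assume that $m\ge3$ is odd, that the head never leaves these cells, and that a rejecting machine idles forever.

Write the successive configurations as one sequence $(y_t)_{t\ge-m-1}$, each preceded by a separator and with the state attached to the scanned cell. A local rule $G$ then gives
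$$y_t=G(y_{t-m-2},y_{t-m-1},y_{t-m})\qquad(t\ge1).$$
Modify $G$ to return a new letter $\top$ whenever an argument is $\top$ or contains the accepting state. If the machine accepts, then $y_t=\top$ for all large $t$, since $m$ and $m+1$ are coprime. Otherwise, $\top$ never appears.

For $t\ge m$, the triple $z_t\doteq(y_t,y_{t-m},y_{t-m-1})$ is a function $f$ of $z_{t-1}$ and $z_{t-m}$. Let $\Gamma$ contain all triples, together with marked copies $\hat z_0,\dots,\hat z_{m-1}$ of the first $m$. Set $f(\hat z_j,\cdot)\doteq\hat z_{j+1}$ for $j<m-1$, and let $f$ ignore marks otherwise. Take $f_j\doteq f$ and $\bot\doteq\hat z_0$, and call a symbol good if its first entry is $\top$. The resulting register game has polynomial size, and some action has a good symbol.

Start both players at an action with position $0$ and symbol $\bot$, and break ties in favor of $j'=j-1$. As in the proof of Lemma 4, they choose $j'=j-1$ and read the latest symbol correctly in batches $1,\dots,m-1$. They therefore show $\hat z_1,\dots,\hat z_{m-1}$, whatever their choice of $g'$. By (7), they show $z_k$ in every later batch $k$. By (8), long-run welfare is at least $0.98$ if the machine accepts and at most $0.021$ otherwise. ∎
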